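# Approximating Closed-Loop Equilibria of the Dynamic Influence Maximization Game Is PSPACE-Complete for Two Players with Advertising Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multistage game in which competing players buy influence over individuals whose opinions follow the DeGroot model between campaigns. For linear payoffs with common weights, open-loop equilibria can be approximated efficiently, and Etesami asked for an efficient algorithm for feedback equilibria. For two players with positive advertising costs, on weighted directed networks and at inverse-polynomial accuracy, we prove that i) computing a subgame-perfect closed-loop equilibrium is PSPACE-complete, ii) unless PSPACE ⊆ P/poly, equilibrium strategies cannot always be implemented by polynomial-size circuits, and iii) pure equilibria may fail to exist with three campaigns. The lower bounds hold for all randomized and history-dependent equilibria, and hence for feedback equilibria. The same conclusions hold for three players with constant-sum payoffs, with four campaigns in iii).

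## I. Introduction

A firm or a political party that advertises on a social network rarely acts only once. It runs a campaign, watches opinions spread and its rivals respond, and then decides what to spend next. A plan fixed in advance, called an open-loop strategy, ignores these observations, whereas a closed-loop strategy uses them. It is therefore natural to ask whether competing advertisers (players) can compute equilibrium strategies of the second kind.

The algorithmic study of influence grew out of the seed selection problem [1]. Its competitive versions were first modeled as static games [2], [3], in which deciding the existence of a pure equilibrium can be NP-hard [4]. Divisible budgets lead to better-behaved models. When each opinion moves toward the players in proportion to their investments, the static game has a pure equilibrium that can be computed efficiently [5], [6].

Varma et al. [7] repeated this game over several campaigns, with DeGroot averaging [8] in between. They analyzed myopic play and raised the problem of designing equilibrium strategies. Later work obtains tractable reactive strategies by weakening the link between stages. In [9] opinions are drawn afresh at every campaign, and in the related Friedkin–Johnsen model of [10] the players look only one step ahead. For general constrained dynamic games, numerical methods for approximate feedback equilibria are developed in [11]. Hardness results are known for multilevel linear programs [12], stochastic games [13], and discrete Blotto games [14]. Those reductions can choose player-specific objectives or use discrete actions. In the game considered here, actions are continuous, all players value opinions in the same linear way, and each payoff is concave in the player's own plan.

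The closest work is that of Etesami [15], who showed that the dynamic game is socially concave, so that no-regret learning finds an open-loop equilibrium. That paper leaves open the efficient computation of feedback equilibria. We give a negative answer, unless P = PSPACE, within the two-player family with linear advertising costs that serves as its example. Our main theorem shows that this game simulates every multistage zero-sum game whose payoff counts satisfied clauses. The simulation uses only two extra campaigns and holds in every sufficiently accurate equilibrium. It yields PSPACE-hardness, a conditional lower bound on the size of equilibrium policies, and nonexistence of pure equilibria. We also give a matching polynomial-space algorithm, whose strategies use randomization and memory. The lower bounds are worst-case statements: they use weighted directed networks, unequally spaced campaigns, and an inverse-polynomial accuracy whose exponent we have not optimized.

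Section II defines the game, and Section III gives the upper bound. Section IV proves the simulation theorem and its consequences. Section V treats cumulative and constant-sum payoffs, and Section VI concludes. Auxiliary lemmas are proved in Appendix I.

## II. Influence Maximization Game

We use the model of [15] with linear utilities. There are $n$ individuals and $m$ players. The opinion of individual $i$ about player $j$ is $x_{ij}(t)\ge0$, with $\sum_jx_{ij}(t)=1$. The network has Laplacian $L=I-A$, where $A$ is row-stochastic. Campaigns take place at times $0\le t_1<\dots<t_K$, and the game ends at $t_{K+1}$. Between campaigns, $\dot{\boldsymbol x}=-L\boldsymbol x$. At campaign $k$ the players simultaneously choose investments $\boldsymbol b_j(k)\in\mathbb R^n_+$, subject to the budgets $\sum_k\mathbf 1'\boldsymbol b_j(k)\le\beta_j$, and the opinions jump to

$$x_{ij}(t_k^+)=\frac{x_{ij}(t_k)+b_{ij}(k)}{1+\sum_{l}b_{il}(k)}.\tag{1}$$

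Given weights $\rho(k)\in\mathbb R_+^n$ and unit costs $\lambda_j\ge0$, player $j$ receives

$$U_j=\sum_{k=1}^{K+1}\rho(k)'\boldsymbol x_j(t_k)-\lambda_j\sum_{k=1}^K\mathbf 1'\boldsymbol b_j(k).\tag{2}$$

We call the two sums the *reward* and the *cost*, and omit the averaging factor $1/(K+1)$ of [15]. Budgets need not be exhausted. Since $\sum_jU_j$ is affine in the investments, [15, Theorem 2] applies. Thus a pure open-loop equilibrium exists and can be approximated by no-regret learning.

A *history* lists all investments made so far. A *closed-loop strategy* is a Borel map from histories to distributions over feasible actions, and the players randomize independently. It is a *feedback strategy* if it depends only on the campaign index, the current opinions, and the remaining budgets. For a given strategy profile, $V_j(h)$ denotes the expectation of $U_j$ when play continues from history $h$.

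**Definition 1.** A profile of closed-loop strategies is an *$\epsilon$-equilibrium* if, at every history $h$, no player $j$ can raise $V_j(h)$ by more than $\epsilon$ by changing her strategy. A *feedback $\epsilon$-equilibrium* is one that consists of feedback strategies.

An input consists of a game and an accuracy $\epsilon>0$. All numbers are rational, with numerators and denominators written in unary. This convention makes the open-loop algorithm of [15] polynomial, and it only strengthens lower bounds. The *closed-loop problem* is to output the first-campaign mixed actions of some $\epsilon$-equilibrium.

## III. Closed-Loop Equilibria in Polynomial Space

We use the following result of Lipton, Markakis, and Mehta [16]. Consider an $m$-player game with at most $A_0$ actions per player and payoffs in an interval of length $\Lambda$. It has an $\eta$-Nash equilibrium in which each player randomizes uniformly over a multiset of size $O(1+m^2\Lambda^2\log(mA_0)/\eta^2)$.

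**Theorem 1.** For any number of players and any $\epsilon>0$, the game (1)–(2) has an $\epsilon$-equilibrium with finitely supported mixed actions. Its mixed actions at any given rational history can be computed in polynomial space.

*Proof.* Describe an action by fractions $(\pi_0,\dots,\pi_n)$ of the remaining budget, where $\pi_0$ is kept. A player with no money has the single action $(1,0,\dots,0)$. Round an action by rounding its partial sums $\pi_0+\dots+\pi_i$ up to multiples of $1/q$. This fixes grid points, moves each fraction by at most $1/q$, and preserves whether $\pi_0=0$. Hence the same grid actions are available after a history and after its rounding.

Let $B$ bound all budgets as well as $\sum_k\mathbf 1'\rho(k)+\max_j\lambda_j$. An investment is a budget times at most $K$ fractions, so rounding changes it by at most $BK/q$. The jump (1) is 1-Lipschitz in each argument, and $e^{-Lt}$ is stochastic. Payoffs therefore change by at most $(m+n)B^2K^2/q$, and we choose $q$ to make this at most $\epsilon/8$. Evaluating payoffs on the grid to within $\epsilon/8$, with a common denominator, defines a finite multistage game.

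Solve that game backward. At each history, select the lexicographically first profile of multisets that is an $\epsilon/(2K)$-Nash equilibrium for the continuation payoffs already defined. There are at most $(q+1)^n$ actions, so multisets of polynomial size suffice. Candidates and deviations can be enumerated in polynomial space, with continuation payoffs recomputed recursively. These payoffs have polynomially many bits, and the recursion has depth $K$.

No player gains more than $\epsilon/2$ in any subgame of the finite game. In the original game, let each player act as prescribed for the rounded history. Payoffs of corresponding plays differ by at most $\epsilon/4$, so no deviation gains more than $\epsilon$. ∎

## IV. Two-Player Game with Advertising Costs

With two players, we write "opinion" for the opinion about player 1. We denote the two players' investments in an individual by $a$ and $b$.

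**Definition 2.** A *Boolean game* has $d\ge1$ variables and $J\ge1$ clauses, each with at most three literals on distinct variables. Every variable has an owner and a round in $\{1,\dots,T\}$. In each round the players simultaneously set their variables of that round, having seen all earlier rounds. Player 2 then pays player 1 the number of satisfied clauses.

A *position* $\chi$ assigns the variables of all rounds before some round. Let $\operatorname{val}(\chi)$ be the minimax value from $\chi$. For a mixed move $\mu$ of player 1 at $\chi$, let $\operatorname{val}(\chi,\mu)\le\operatorname{val}(\chi)$ be what she guarantees by playing $\mu$ and continuing optimally.

Our instances contain one distinguished individual for each literal, called its *pen*. Fix $\nu>0$. The owner *writes* a variable by investing $\nu$ in the pen of the true literal, at the campaign whose index is the variable's round. Let $h_\chi$ be the history in which $\chi$ has been written and nothing else has been invested. Conversely, we *read* an action of player 1 as the move that makes $v$ true exactly when her investment $a$ in the pen of $v$ satisfies $a/(1+a)\ge\nu/2$.

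**Theorem 2.** Fix positive integers $\lambda_1,\lambda_2$. Given a Boolean game with $T$ rounds and an integer $D\ge1$, one can construct, in time polynomial in its size and $D$, a two-player game (1)–(2) with these costs, a rational $C$, and positive rationals $s,\nu,\epsilon$. The game has $K=T+2$ campaigns, $\rho(k)=0$ for $k\le K$, and $\rho(K+1)$ is a multiple of $\mathbf 1$. In every $\epsilon$-equilibrium and for every position $\chi$:

1. $|V_1(h_\chi)-C-s\operatorname{val}(\chi)|\le s/D$;
2. the mixed move $\mu$ read from player 1's action at $h_\chi$ satisfies $\operatorname{val}(\chi,\mu)\ge\operatorname{val}(\chi)-1/D$.

Writing will be very cheap compared with the stake $s$, while erasing what the opponent writes will be very expensive. The network stores the written values. Equilibrium play in the last two campaigns then turns them into an almost zero-sum transfer.

*Proof.* Here and in Appendix I, implied constants depend only on $\lambda_1,\lambda_2$. Let $Q=Q_0DTJ^2d$ for a sufficiently large integer constant $Q_0$, and set

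$$s=Q^{-1},\qquad \nu=Q^{-2},\qquad\epsilon=Q^{-60}.$$

*Step 1: A continuous version of the Boolean payoff.* Let $\mathcal V_j$ be the set of variables of player $j$. Give each literal $p$ a *signal* $\xi_p\ge0$. Put $\tilde\xi_p=\xi_p$ for literals of player 1 and $\tilde\xi_p=1-\xi_{\bar p}$ for literals of player 2. Define

$$P_v=\min\{1,|\xi_v|,|\xi_v-1|\}+\min\{1,|\xi_v+\xi_{\bar v}-1|\},$$

$$\Phi(\xi)=\sum_{\text{clauses }c}\operatorname{clip}\Big(\sum_{p\in c}\tilde\xi_p\Big)-J\sum_{v\in\mathcal V_1}P_v+J\sum_{v\in\mathcal V_2}P_v,$$

where clip is the projection onto $[0,1]$. Then $|\Phi|\le3Jd$. As in [12], the penalties serve to force continuous choices to be Boolean.

A bounded continuous piecewise-linear function on $\mathbb R$ equals a constant plus $\frac12\sum_i\Delta_i|t-t_i|$, where $\Delta_i$ is its change of slope at the breakpoint $t_i$. All slopes above are integers. Allowing repeated terms, we obtain

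$$\Phi(\xi)=\Phi_0+\frac12\sum_{i=1}^{I}\sigma_i|\ell_i(\xi)|,\qquad\sigma_i=\pm1,\tag{3}$$

with $I=O(Jd)$, so that $I\le Q$. Each $\ell_i$ is affine, involves at most three signals, and satisfies $|\ell_i(0)|\le3$. After changing its sign if necessary, its nonzero coefficients are $+1$ on signals of player 1 and $-1$ on signals of player 2.

*Step 2: An ideal game $\Gamma$.* A *gadget* consists of two individuals, a *hub* and a *relay*, and has parameters $y_0\in\{0,1\}$, $\alpha\in[0,1)$, $\gamma\ge0$, and $w>0$. On input $z\in[0,1]$ it is played over two campaigns. First the players invest $(a,b)$ in the hub, and then $(a',b')$ in the relay. This produces

$$y=\frac{y_0+a}{1+a+b},\qquad x=\alpha y+(1-\alpha)z,\qquad x^+=\frac{x+a'}{1+a'+b'}.\tag{4}$$

The rewards are $\gamma y+wx^+$ and $\gamma(1-y)+w(1-x^+)$.

Lemma 2 supplies positive integers $c_0$ and $1/\kappa$ and two finite lists of gadgets, the *packs* $\mathcal P^+$ and $\mathcal P^-$. Each gadget $g$ in a pack has a base input $z_g\in[\kappa,1-\kappa]$ and an equilibrium payoff vector $F^g(z)$. For $|t|\le\kappa$,

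$$\sum_{g\in\mathcal P^\pm}\big(F^g(z_g+t)-F^g(z_g)\big)=\pm c_0\,(|t|,-|t|)+O(t^2).\tag{5}$$

Let $\tau=2c_0Q^4$. In $\Gamma$, suppose the players invest $(a,b)$ in the pen of $p$ at the campaign of its round. Its signal is defined by

$$\nu\xi_p=\frac{a}{1+a+b}\ \text{ if player 1 owns }p,\qquad \nu\xi_p=\frac{b}{1+a+b}\ \text{ otherwise}.$$

For each term $i$ of (3), take $6Q^5/\kappa$ copies of $\mathcal P^{\sigma_i}$, and give every gadget $g$ in them the input

$$z_g+\frac{\kappa\nu}{6\tau}\,\ell_i(\xi).\tag{6}$$

Since $|\nu\ell_i|\le6$, this is within $\kappa/\tau$ of $z_g$. All gadgets are played in parallel at campaigns $T+1$ and $T+2$, and they provide the only rewards. Every other investment is paid for but has no effect. In particular, $\Gamma$ may contain any number of further individuals.

There are $G=O(Q^6)$ gadgets, of total weight $W=\sum_g(\gamma_g+w_g)=O(Q^6)$. Put $M=4W$, and give both players the budget $\beta=KM$.

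Lemma 4 constructs a game (1)–(2) of the required form whose payoffs are within $\epsilon$ of those of $\Gamma$ on every play. Its $\epsilon$-equilibria are therefore $3\epsilon$-equilibria of $\Gamma$. The rest of the proof applies to every $O(\epsilon)$-equilibrium of $\Gamma$.

*Step 3: The last two campaigns.* Replace every action that costs more than $M$ by zero. By Lemma 3, the result is a $Q^{-56}$-equilibrium of the *capped game*, in which each action may cost at most $M$ and the budgets impose no further restriction. At capped histories, this changes payoffs by $O(K\epsilon)$ and actions with probability $O(\epsilon)$. These changes are absorbed by the error terms below, so we work in the capped game.

Consider any history $h$ of $T$ campaigns, and let $\operatorname{cost}_j(h)$ be the cost already paid. By Lemma 2, the last two campaigns yield $\sum_gF^g$ up to an error $O(G^2Q^{-14})=O(Q^{-2})$. The remainders in (5) add up to $O(G/\tau^2)=O(Q^{-2})$. Moreover,

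$$\frac{6Q^5}{\kappa}\cdot c_0\cdot\frac{\kappa\nu}{6\tau}=\frac s2.$$

Thus (3), (5), and (6) give computable rationals $C_1,C_2$ such that

$$\begin{aligned}V_1(h)&=C_1+s\Phi(\xi)-\operatorname{cost}_1(h)+O(Q^{-2}),\\ V_2(h)&=C_2-s\Phi(\xi)-\operatorname{cost}_2(h)+O(Q^{-2}).\end{aligned}\tag{7}$$

At any earlier history, a player could abstain through campaign $T$ and then return to her strategy. This saves her costs in those campaigns, while the term $s\Phi$ in (7) changes by at most $6sJd$. Consequently, at every history before the end of campaign $T$,

$$\mathbb E[\text{her total investment in the next campaign}]=O(Jd/Q).\tag{8}$$

*Step 4: What each player can guarantee.* Let player 1 deviate from $h_\chi$ as follows. She regards a variable $v\in\mathcal V_2$ as true when $\xi_v\ge1/2$, and plays the Boolean game optimally. She writes her moves and makes no other investment. After campaign $T$ she returns to her equilibrium strategy.

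She never invests in the opponent's pens, so his decoded move is independent of her simultaneous random choice. The resulting assignment therefore satisfies at least $\operatorname{val}(\chi)$ clauses in expectation.

For $v\in\mathcal V_1$, let $b_v$ be the opponent's investment in the pen of the true literal at the round of $v$. Both signals of $v$ are within $\nu+b_v$ of their Boolean values, and $P_v\le2(\nu+b_v)$. For $v\in\mathcal V_2$, the distance of either signal from its decoded Boolean value, truncated at 1, is at most $P_v$. Each clause term of $\Phi$ is therefore within $\sum_{\mathcal V_1}(\nu+b_v)+\sum_{\mathcal V_2}P_v$ of its Boolean value. The opponent's penalties cover his part of this error, so

$$\Phi(\xi)\ge\#\{\text{satisfied clauses}\}-3J\sum_{v\in\mathcal V_1}(\nu+b_v).$$

Since (8) also holds after deviations, $\mathbb E\sum_vb_v=O(TJd/Q)$. Her own writing costs $O(d\nu)$. By (7) and the equilibrium condition,

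$$V_1(h_\chi)\ge C_1+s\operatorname{val}(\chi)-O(TJ^2d/Q^2).$$

Player 2 can deviate in the same way, starting with a best reply to $\mu$. He does not invest in her pens, so the move he decodes at $\chi$ has law $\mu$. The symmetric argument gives

$$V_2(h_\chi)\ge C_2-s\operatorname{val}(\chi,\mu)-O(TJ^2d/Q^2).$$

Finally, (7) implies $V_1(h_\chi)+V_2(h_\chi)\le C_1+C_2+O(Q^{-2})$. Together these inequalities yield

$$\operatorname{val}(\chi)-O\Big(\frac1{Q_0D}\Big)\le\frac{V_1(h_\chi)-C_1}{s}\le\operatorname{val}(\chi,\mu)+O\Big(\frac1{Q_0D}\Big).$$

As $\operatorname{val}(\chi,\mu)\le\operatorname{val}(\chi)$, both claims follow with $C=C_1$ and $Q_0$ large. ∎

We say that a randomized Boolean circuit *implements* a strategy if, given any history whose investments are multiples of $\epsilon$, it samples the prescribed action to within total variation distance $1/10$.

**Theorem 3.** Fix positive integers $\lambda_1,\lambda_2$, and consider two-player games with these costs in which only terminal opinions count, all with equal weight.

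(a) The closed-loop problem is PSPACE-complete. Computing player 1's payoff in some $\epsilon$-equilibrium to within $\epsilon$ is also PSPACE-hard.

(b) Unless PSPACE ⊆ P/poly, there is no polynomial bound on the size of the smallest circuit that implements player 1's strategy in some $\epsilon$-equilibrium.

(c) For $K=3$, the payoff problem in (a) is NP-hard. Moreover, some game with $K=3$ has no pure $\epsilon$-equilibrium for some $\epsilon>0$, and hence no pure feedback Nash equilibrium.

*Proof.* Membership in PSPACE is Theorem 1. For the other claims we use Theorem 2 with $D=4$.

A quantified 3-CNF formula is a Boolean game with one variable per round, in which player 1 owns the existential variables. Its value is $J$ if the formula is true and at most $J-1$ otherwise. Deciding which case holds is PSPACE-complete [17]. Since $\epsilon<s/4$, the first claim of Theorem 2 shows that the payoff problem is PSPACE-hard.

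Next, apply the construction of [17] with the input bits left as free variables. For each length $n_0$, it gives a quantified 3-CNF formula $\Psi(\boldsymbol e,v_0)$ of polynomial size. This formula holds exactly when $v_0$ is the truth value of the quantified formula encoded by $\boldsymbol e\in\{0,1\}^{n_0}$. Let player 2 set $\boldsymbol e$ in round 1, let player 1 set $v_0$ in round 2, and then play out the quantifiers.

At position $\boldsymbol e$, the correct $v_0$ has value $J$ and the incorrect one has value at most $J-1$. By the second claim of Theorem 2, player 1's action at $h_{\boldsymbol e}$ reveals the correct value with probability at least $3/4$. A circuit implementing her strategy thus decides all inputs of length $n_0$ with success probability at least $0.65$. Amplifying and fixing the random bits, as in [18], proves (b). If $\boldsymbol e$ is instead hard-wired and round 1 is dropped, her first action reveals the answer. This completes (a).

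For (c), take $T=1$. Giving all variables to player 1 encodes 3SAT. Finally, give $v_1$ to player 1 and $v_2$ to player 2, with clauses $v_1\vee\bar v_2$ and $\bar v_1\vee v_2$. The value is $3/2$, whereas a deterministic move guarantees only $1$. Player 1 must therefore randomize in every $\epsilon$-equilibrium. ∎

**Remark 1.** Adding the opponent's cost to each player's payoff makes the two-player game constant-sum without changing open-loop best responses. The open-loop game is thus strategically zero-sum in the sense of [19]. In closed loop this transformation changes incentives, because a player can affect what her opponent spends later. The reduction relies on this effect. It does not apply to two players with zero costs, or to two players who are required to exhaust their budgets.

### A. A Numerical Example

To illustrate the packs, take $\lambda_1=\lambda_2=1$ and the gadget with $y_0=\gamma=1$, $w=3/2$, and $\alpha=0.14$. Write $\zeta=1.29z$, so that $wx=0.21y+\zeta$. Player 1 invests in the relay exactly when $wx<1/2$. The formulas in the proof of Lemma 2 give the following equilibrium values.

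| $\zeta$ | Player 2's hub investment | $F_1$ | $F_2$ |
|---|---|---|---|
| 0.3026 | 0.0638 | 1.4400 | 0.9962 |
| 0.3068 | 0.0870 | 1.4200 | 0.9930 |
| $17/55\approx0.3091$ | 0.1000 | 1.4091 | 0.9909 |
| 0.3200 | 0.1000 | 1.4200 | 0.9800 |

In the first two rows, player 2 stops exactly where player 1 would begin to respond. Such restraint is the "puppy-dog ploy" of Fudenberg and Tirole [20]. More initial support for player 1 lets him go further without provoking her, so her payoff *falls*. Once he reaches his unconstrained optimum $0.1$, her payoff rises again. This V shape is the convex kink needed for (5).

## V. Cumulative and Constant-Sum Payoffs

The lower bounds do not depend on rewarding only terminal opinions. With a third player, they do not depend on advertising costs either.

**Theorem 4.** Parts (a) and (b) of Theorem 3 also hold for each of the following classes:

(i) two-player games with $\rho(k)=\mathbf 1$ for all $k$ and costs in any fixed positive rational ratio;

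(ii) three-player games with zero costs in which only terminal opinions count, all with equal weight. These games are constant-sum, and the third player may be given budget zero.

In class (ii), some game with four campaigns has no pure $\epsilon$-equilibrium for some $\epsilon>0$.

*Proof.* We append campaigns to the game of Lemma 4, whose notation we use. It suffices to show that, in every $\epsilon$-equilibrium, the payoffs of players 1 and 2 after every history of $K$ campaigns agree with those of $\Gamma$, up to additive constants and an error $O(\epsilon)$. The first $K$ campaigns then form an $O(\epsilon)$-equilibrium of $\Gamma$, and the preceding proofs apply.

(i) The total terminal weight is at most $W+1$, and opinions move at speed at most 1 between campaigns. Let $K'=\lceil K(W+1)/\epsilon\rceil$. Append $K'-1$ campaigns, the first at the old terminal time. Place them and the new terminal time within an interval of length $\epsilon/(W+1)$. Use the weights $\mathbf 1/(K'N')$ at all times.

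The first $K$ times contribute at most $\epsilon$ to a reward. The last $K'$ contribute the old reward up to an error $\epsilon+2\beta/N'$. Investments in the new campaigns therefore change rewards by $O(\epsilon)$, so their expected cost in equilibrium is $O(\epsilon)$. Multiplying payoffs and accuracy by $K'N'$ gives $\rho(k)=\mathbf 1$.

(ii) Start from $\lambda_1=\lambda_2=1$, before the final rescaling of time in Lemma 4, and set the costs to zero. Add a separate component whose members initially support only player 3, who has no budget. It contains a crowd of size $N'$ that listens to nobody, and $H=\lceil\beta^2/\epsilon\rceil=O(Q^{74})$ *leaders* who listen to that crowd at rate $N^4$. Each leader has $N'$ followers who listen to her at rate $N^7$. Append one campaign at the old terminal time, and end the game $N^{-6}$ later. Every individual has terminal weight $1/N'$.

Just before the new campaign, each leader's support for players 1 and 2 is at most $2\beta/N'+e^{-N}$. Afterward, the old individuals and the leaders move by at most $N^{-2}$, and followers end within $N^{-2}+e^{-N}$ of their leader's post-campaign opinion. Up to $O(\epsilon)$, player $j\in\{1,2\}$ thus receives her reward in $\Gamma$ plus

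$$\sum_{\text{leaders }i}\frac{b_{ij}}{1+b_{i1}+b_{i2}},$$

where the investments are those of the new campaign. This sum is at most her leftover budget. By spreading that budget evenly, she obtains at least its amount minus $2\beta^2/H$. Her equilibrium payoff is therefore $\beta$ plus her payoff in $\Gamma$, up to $O(\epsilon)$. Rescaling time by $N^7$ completes the construction. ∎

## VI. Conclusions

For the dynamic influence maximization game with linear payoffs, passing from open-loop to subgame-perfect play turns a polynomial-time approximation problem into a PSPACE-complete one. This happens already for two players with advertising costs, and for three players with constant-sum payoffs. It would be interesting to settle the two-player case with costs and two campaigns, and the case of constant accuracy relative to the total reward. It also remains open whether the equilibria of Theorem 1 can always be chosen in feedback form.

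## Appendix I

This appendix proves the three facts used in Theorem 2: the existence of packs (Lemma 2), the removal of expensive actions (Lemma 3), and the realization of $\Gamma$ on a network (Lemma 4). We begin with a criterion that controls all approximate mixed equilibria of a single campaign.

Let $\omega(t)=t^2/(1+t)$, which is convex and increasing on $\mathbb R_+$. For a game with actions $a,b\ge0$ and payoffs $g_1,g_2$, put

$$R(a,b)=g_1(a^*,b)-g_1(a,b)+g_2(a,b^*)-g_2(a,b).$$

Call the game *stable at $(a^*,b^*)$* if, for a constant $c>0$ depending only on $\lambda_1,\lambda_2$, its payoffs are $(1/c)$-Lipschitz and

$$R(a,b)\ge c\,\big[\omega(|a-a^*|)+\omega(|b-b^*|)\big]\quad\text{for all }a,b\ge0.$$

Wasting money, with payoffs $(-\lambda_1a,-\lambda_2b)$, is stable at $(0,0)$. We will also use the inequality $(a-a^*)^2/(1+a)\ge\omega(|a-a^*|)/(1+a^*)$.

**Lemma 1.** Let $G$ stable games be played simultaneously, with payoffs added. Suppose each player's action set contains her vector of stable actions. Then the payoffs of every mixed $\eta$-Nash equilibrium are within $O(G(\sqrt\eta+\eta))$ of the payoffs at the stable actions.

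*Proof.* Let each player deviate to her stable vector. Adding the two equilibrium conditions gives $\sum_g\mathbb ER_g\le2\eta$. By Jensen's inequality, $\omega(\mathbb E|a_g-a_g^*|)\le2\eta/c$ for every $g$, and likewise for $b_g$. Since $\omega(t)\le u$ implies $t\le\sqrt u+u$, the Lipschitz bound finishes the proof. ∎

**Lemma 2.** There are positive integers $c_0,1/\kappa$ and packs $\mathcal P^\pm$ that satisfy (5). Their parameters, base inputs $z_g\in[\kappa,1-\kappa]$, and values $F^g(z_g)$ are rational, and their weights are multiples of $1/2$.

Moreover, let $G$ of these gadgets be played in parallel, with inputs within $\kappa$ of their base inputs. Suppose money may be wasted, and actions are restricted only by a cap on their cost that is at least the total weight. Then, for $\eta\le G^{-2}$, every $\eta$-equilibrium has payoffs $\sum_gF^g+O(G^2\eta^{1/4})$.

*Proof.* For now, divide payoffs by $\lambda_2$, so that the costs are $\lambda=\lambda_1/\lambda_2$ and $1$. Set

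$$w=\lambda+\tfrac12,\qquad\delta=\tfrac1{10}\min\{\lambda,1\},\qquad\theta=(1+\delta)^2-1\le2.1\delta.$$

We use two gadgets with $y_0=1$ and relay weight $w$. Type A has $\gamma=1$ and $\alpha=\theta/w$. Type B has $\gamma=\alpha=0$.

*The relay campaign.* Suppose $X=wx\le1$, and put $u=w-X$ and $S=\max\{1,\sqrt{u/\lambda}\}$. We claim stability at $a^*=S-1$, $b^*=0$. The payoffs there are

$$f_1(X)=w-f_2(X)-\lambda a^*,\qquad f_2(X)=\min\{u,\sqrt{\lambda u}\}.$$

For $Z(a,b)=w\frac{x+a}{1+a+b}-\lambda a+b$, we have $R=Z(a^*,b)-Z(a,0)$. From $Z(a,0)=w-u/(1+a)-\lambda a$ we get

$$Z(a^*,0)-Z(a,0)\ge\lambda\frac{(a-a^*)^2}{1+a}.$$

Also, $w-f_2(X)\le\max\{X,1/2\}\le1$, so

$$Z(a^*,b)-Z(a^*,0)=b-\frac{(w-f_2(X))\,b}{S+b}\ge\omega(b).$$

This proves the claim.

The function $f_1$ is continuously differentiable, with slope in $[0,1]$. The function $f_2$ is concave, with slope in $[-1,0]$, and its slope drops from $-1/2$ to $-1$ at $X=1/2$. For $X\ge1/2$ we have $(f_1,f_2)=(X,w-X)$. In type B, investing in the hub only wastes money, so we put $F=(f_1(wz),f_2(wz))$.

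*The hub campaign in type A.* Write $\zeta=(w-\theta)z$, so that $X=\theta y+\zeta$. Let

$$\zeta_0=\tfrac12-\frac{\theta}{\sqrt{1+\theta/2}},\qquad\zeta_1=\tfrac12-\frac{\theta}{1+\delta}.$$

Then $0<\zeta_0<\zeta_1<1/2$. Assume $\zeta_0\le\zeta\le3/4$, which ensures $X\le1$ after all hub investments. With the continuation payoffs $f_j$, the hub campaign has payoffs $g_1=\varphi_1(y)-\lambda a$ and $g_2=\varphi_2(y)-b$, where

$$y=y(a,b)=\frac{1+a}{1+a+b},\qquad \varphi_1(y)=y+f_1(\theta y+\zeta),\qquad\varphi_2(y)=1-y+f_2(\theta y+\zeta).$$

We claim stability at $a^*=0$ and $b^*=1/y^*-1\in[0,\delta]$, where

$$y^*=\max\Big\{\frac1{1+\delta},\ \frac{1/2-\zeta}{\theta}\Big\}.$$

First, $-(y^*)^{-2}$ is a supergradient of the concave function $\varphi_2$ at $y^*$. For $\zeta\ge\zeta_1$, it equals the right derivative $-1-\theta$. For $\zeta<\zeta_1$, the point $y^*$ is the kink. The supergradients there form the interval $[-1-\theta,-1-\theta/2]$, which contains $-(y^*)^{-2}$ because $\zeta\ge\zeta_0$. Hence

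$$g_2(0,b^*)-g_2(0,b)\ge\frac{y(0,b)-y^*}{(y^*)^2}+b-b^*=\frac{(b-b^*)^2}{1+b}.$$

Next, with $\Sigma=\varphi_1+\varphi_2$,

$$\begin{aligned}R={}&\lambda a+\big[\Sigma(y(0,b))-\Sigma(y(a,b))\big]\\&+\big[\varphi_2(y(a,b^*))-\varphi_2(y^*)\big]+\big[g_2(0,b^*)-g_2(0,b)\big].\end{aligned}$$

Here $\Sigma$ is $\theta$-Lipschitz, $\varphi_2$ is $(1+\theta)$-Lipschitz, and $0\le\partial y/\partial a\le\min\{b,1\}$. The first two brackets thus sum to at least $-(\theta+(1+\theta)\delta)a\ge-\lambda a/2$. This proves stability.

Let $F$ be the payoff vector at $(0,b^*)$. For $\zeta\ge\zeta_1$, its slope in $\zeta$ is $(1,-1)$. For $\zeta_0\le\zeta\le\zeta_1$,

$$F=\Big(y^*+\tfrac12,\ 2+\lambda-y^*-\frac1{y^*}\Big),\qquad\frac{dF}{d\zeta}=-\frac1\theta\Big(1,\ (y^*)^{-2}-1\Big).$$

In particular, the left slope at $\zeta_1$ is $(-1/\theta,-1)$.

*Combining gadgets.* At each base input below, there are rational vectors $\boldsymbol p,\boldsymbol q\in\mathbb R^2$ such that

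$$F(z_g+t)=F(z_g)+\boldsymbol p\,t+\boldsymbol q\,|t|+O(t^2).$$

Writing $\propto$ for a positive multiple, we have:

- type A at $\zeta=\zeta_1$: $\boldsymbol q\propto(1,0)$;
- type B at $wz=1/2$: $\boldsymbol q\propto(0,-1)$;
- type A at $\zeta=1/2$: $\boldsymbol q=0$ and $\boldsymbol p\propto(1,-1)$;
- type A at a rational $\zeta\in(\zeta_0,\zeta_1)$: $\boldsymbol q=0$ and $\boldsymbol p\propto(-1,-r)$, with $0<r<1$.

All these inputs lie in $(0,1)$, because $w-\theta>1/2$.

Now repeat the construction with the players exchanged, $\lambda$ replaced by $1/\lambda$, and each opinion replaced by its complement. This gives gadgets with $y_0=0$. Among them are one with $\boldsymbol q\propto(0,1)$, one with $\boldsymbol q\propto(-1,0)$, and one with $\boldsymbol q=0$ and $\boldsymbol p\propto(r',1)$, where $0<r'<1$. In the original payoff units, all weights are multiples of $1/2$.

The angles between consecutive vectors among $(1,-1)$, $(r',1)$, and $(-1,-r)$ are all less than $\pi$. These vectors therefore positively span $\mathbb R^2$, as do the four directions of $\boldsymbol q$. It follows that the pairs $(\boldsymbol p,\boldsymbol q)$ positively span $\mathbb R^4$. Express the two targets $\boldsymbol p=0$, $\boldsymbol q=\pm(1,-1)$ as nonnegative rational combinations, and multiply by a common denominator $c_0$. The coefficients are the multiplicities in $\mathcal P^\pm$. For small enough $\kappa$, all inputs stay in the ranges considered above, and (5) holds.

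*Approximate equilibria.* The stable actions in a gadget cost at most its weight, so they respect the cap. Treat wasted money as one more stable game. By Lemma 1, after every hub campaign the continuation payoffs are within $O(G\sqrt\eta)$ of the sum of the relay values. The hub actions thus form an $O(G\sqrt\eta)$-Nash equilibrium of the sum of the hub games. A second application of Lemma 1 gives the stated error. ∎

**Lemma 3.** Consider an $\eta$-equilibrium of $\Gamma$ with $\eta\le1$. At every history, each player's action costs more than $M$ with probability at most $2\eta/M$. Replacing such actions by zero gives a $6K\eta$-equilibrium of the capped game, and changes the payoffs at capped histories by at most $4K\eta$.

*Proof.* Rewards lie in $[0,W]$, where $W\ge1$, and a player can always stop investing. Hence $V_j(h)+\operatorname{cost}_j(h)\in[-1,W]$ at every history. Replacing an action of cost $S>M=4W$ by zero therefore gains at least $S-W-1\ge S/2$. It follows that $\mathbb E[S\,\mathbf 1_{S>M}]\le2\eta$, which gives the probability bound.

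Consider the expectation of $V_j$ at the next history. Replacing the opponent's expensive actions changes it by at most $(W+1)2\eta/M\le\eta$. Replacing the player's own expensive actions changes it by at most $3\eta$.

Every capped action is affordable after a capped history, since $\beta=KM$ and $\lambda_j\ge1$. Against the modified opponent, such an action gives an expected next value of at most $V_j(h)+2\eta$. By backward induction, the modified profile earns within $4K\eta$ of $V_j(h)$, and no capped deviation earns more than $V_j(h)+2K\eta$. ∎

**Lemma 4.** Let $N=Q^{100}$ and $N'=2Q^{200}$. In time polynomial in $Q$, one can construct a game (1)–(2) with the costs, budgets, and number of campaigns of $\Gamma$, whose only nonzero weight vector is $\rho(K+1)=\mathbf 1/N'$, and whose payoffs are within $\epsilon$ of those of $\Gamma$ on every play.

*Proof.* Pens, hubs, and relays are single individuals. Everyone else belongs to a *crowd*, whose opinion means the average over its members. A group *listens at rate $q$* to a convex combination $\bar x$ of group opinions if each member obeys $\dot x_i=q(\bar x-x_i)$. The network has four parts.

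1. Two crowds $Z_0,Z_1$ of size $N$ start at opinions $0,1$ and listen to nobody.
2. Each pen of player 1 listens to $Z_0$ at rate 1. It is followed by a chain of crowds of size $N$, numbered $1,\dots,(T+1)\tau$, each listening to its predecessor at rate 1. The pen and its chain start at 0. For player 2, use $Z_1$ and initial opinion 1. The *window* of a pen of round $k$ is the average of the $\tau$ crowds whose numbers lie in $(T+1-k)\tau+(-\tau/2,\tau/2]$.
3. A hub listens to $Z_{y_0}$ at rate 1. Its relay listens at rate $N^2$ to $\alpha$ times the hub plus $1-\alpha$ times a *source*. For a gadget $g$ attached to $\ell_i$, the source puts weight $\kappa/6$ on the window of each signal in $\ell_i$. The remaining weight is split between $Z_0$ and $Z_1$ so that the source initially equals $z_g+\kappa\nu\ell_i(0)/(6\tau)$. This is possible because that value lies in $[\kappa/2,1-\kappa/2]$, and the windows have total weight at most $\kappa/2$.
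4. Each hub has an *audience*, a crowd of size $\gamma N'$ that listens to it at rate $N^2$ (omitted if $\gamma=0$). Each relay has an audience of size $wN'$ that listens to it at rate $N^4$.

Unspecified initial opinions are 0. The times are

$$t_k=k\tau\ \ (k\le T+1),\qquad t_{T+2}=t_{T+1}+N^{-1},\qquad t_{T+3}=t_{T+2}+N^{-3}.$$

Fix any play. Between campaigns, the group opinions follow DeGroot dynamics of their own, which are nonexpansive in the maximum norm. Jumps of single individuals are also nonexpansive. The jumps of crowd averages have total size at most $2\beta/N$. We may therefore ignore all investments in crowds, at an error of $2\beta/N$ in every group opinion.

Consider a pen $p$ of player 1. Its opinion is at most $e^{-\tau}$ just before each campaign $k\le T$. Its jump at that campaign is thus within $e^{-\tau}$ of $a/(1+a+b)$. A unit jump contributes $e^{-t}t^l/l!$ to crowd $l$ of the chain after time $t$. At $t_{T+1}$, the jump from campaign $k$ is therefore spread along the chain according to a Poisson law of mean $(T+1-k)\tau$.

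A Poisson variable of mean $\bar\mu$ deviates from it by at least $t$ with probability at most $2\exp(-t^2/(2\bar\mu+2t))$. Taking $t=\tau/2$ shows that the window of $p$ equals

$$\frac{\nu\xi_p}{\tau}+O\big(Te^{-\tau/(12T)}\big)$$

at time $t_{T+1}$. For a pen of player 2, it equals $1-\nu\xi_p/\tau$ with the same error. At that time, every source is thus within $O(1/N)$ of the input (6), and every hub is within $e^{-\tau}$ of $y_0$.

During the next interval, hubs and sources move by at most $1/N$. The relays and the hubs' audiences forget their previous opinions up to a factor $e^{-N}$. At $t_{T+2}$ they are therefore within $O(1/N)$ of the values $x$ and $y$ in (4), respectively. During the last interval, only the relays' audiences can move by more than $1/N$, and they end within $O(1/N)$ of $x^+$.

The audiences thus produce the rewards of $\Gamma$ up to an error $O(W\beta/N)=O(Q^{-87})$. The other individuals number $O(Q^{106})$, so their total weight is $O(Q^{-94})$. The total error is less than $\epsilon$.

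Finally, divide all rates by $N^4$ and multiply all times by $N^4$. The dynamics are unchanged, and the Laplacian now has the form $I-A$ with $A$ row-stochastic. The number of individuals, and all numerators and denominators, are bounded by a polynomial in $Q$. ∎
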